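# Maximum power of a collective feedback ratchet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ noninteracting overdamped Brownian particles in a common periodic potential, operated by a controller that sees all of them. We study the largest long-time power that any nonanticipating protocol extracts from the heat bath, with no load and no charge for measurement. If the potential is smooth and has a fixed number of continuously adjustable amplitudes, the total power tends to a finite positive limit as $N\to\infty$. We compute this limit from the equilibrium fluctuation spectrum and give feedback rules that approach it. If a smooth potential can only be switched on and off, the power is exponentially small in $N$. For the sawtooth potential with unrestricted switching speed it is of order $N$, and for symmetric teeth we find it exactly for every $N$.

---

A Brownian ratchet that responds to the positions of its particles is a Maxwell demon, and can turn thermal fluctuations into work. Cao, Dinis and Parrondo [1] introduced the collective version of this device, in which one switch acts on many particles. They showed that maximizing the instantaneous current fails for large ensembles. They closed with two problems: the optimal protocol for many particles, and the efficiency and thermodynamic limits of such feedback.

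Most later work concerns the current. It includes threshold rules [2], an experiment [3], and numerical optimization [4]. Power under a load has been estimated for particular protocols with one or a few particles [5]. The general thermodynamic bounds [6] are stated in terms of acquired information, and give no finite limit under perfect continuous observation. Exact optima for the power are known in linear systems [7], and restricted control is known to reduce the extractable work [8].

The closest results on large systems are those of Freitas and Esposito [9]. They found that information flow is intensive in autonomous demons scaled at fixed parameters, but that a demon can keep working if its resources grow with the system. This leaves open what an unrestricted demon can do. Mean-field control theory [10,11] gives errors of order $N^{-1/2}$ per particle, or $N^{-1}$ near a unique stable optimum. Here every equilibrium is an optimum of the mean-field problem, with zero power, so the whole effect lies inside such errors.

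In this Letter we solve the maximum power problem for large ensembles. The controller may have unlimited precision, memory and speed. The answer depends on how the potential is actuated and on whether it has corners.

We use units in which the period, the diffusion coefficient and $kT$ equal one. The particles move on the torus $\mathbb T^d$ according to
$$
dx_i=-\nabla\big(U+\alpha_t\cdot V\big)(x_i)\,dt+\sqrt2\,dW_i,\qquad i=1,\dots,N. \tag{1}
$$
Here $V=(V_1,\dots,V_m)$, and the $W_i$ are independent Brownian motions for some filtration. A *protocol* is any progressively measurable process $\alpha_t$ with values in a set $K\subset\mathbb R^m$. We compare two kinds of actuation:

- *Dials*: $K=[0,1]^m$.
- *Switches*: $K$ is finite and has at least two points. The model of Ref. [1] has $d=m=1$, $U=0$ and $K=\{0,1\}$.

A jump $\Delta\alpha$ delivers the work $-\Delta\alpha\cdot\sum_iV(x_i)$ to the controller. Summation by parts gives the total extracted power
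$$
P=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\sum_{i=1}^N\int_0^\tau\alpha_t\cdot dV(x_i). \tag{2}
$$
We take this Itô expression as the definition for all protocols. Let $P_N$ be its supremum over protocols and initial conditions.

We call the model *smooth* if $U$ and $V$ are $C^\infty$ and $1,V_1,\dots,V_m$ are linearly independent. We write $\mu=N^{-1}\sum_i\delta_{x_i}$ and $\langle f,\mu\rangle=\int f\,d\mu$. Positive constants $c,C$ may change from line to line and do not depend on $N$ or on the protocol.

For a smooth model the limit is built from equilibrium data. Fix $\theta\in\mathbb R^m$ and set
$$
q_\theta\propto e^{-U-\theta\cdot V},\qquad L_\theta=\Delta-\nabla(U+\theta\cdot V)\cdot\nabla ,
$$
with $q_\theta$ a probability density. Let $(f,g)$ be the scalar product of $L^2(q_\theta)$. For vector functions it denotes the matrix with entries $(f_j,g_k)$. Let $A=-L_\theta$ act on functions of mean zero, and let $\lambda_1(\theta)>0$ be its lowest eigenvalue. Whenever $\theta$ is fixed, we subtract from $V$ its mean.

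Let $V_\lambda$ be the component of $V$ in the eigenspace of $A$ with eigenvalue $\lambda$, and put $\nu_\lambda=(V_\lambda,V_\lambda)$. The equilibrium spectrum of $V(x(t))$ for one particle is
$$
S(\omega)=\sum_\lambda\frac{2\lambda\,\nu_\lambda}{\lambda^2+\omega^2}.
$$

We need the following factorization theorem [12]. Let $\mathcal W$ be the Banach algebra of matrix functions $B(s)=B_\infty+\int k(t)e^{-st}dt$, with $s=i\omega$ and $k\in L^1(\mathbb R)$. Let $\mathcal W_+$ consist of those with $k=0$ for $t<0$. These extend analytically to $\operatorname{Re}s>0$. If $B\in\mathcal W$ is positive definite for all $\omega$, including infinity, then $B=R^*R$ for a unique $R$ with $R,R^{-1}\in\mathcal W_+$ and $R_\infty>0$. Moreover, $R$ depends continuously on $B$.

Apply this to $B=(1+\omega^2)S/2$. Its kernel $\frac12\sum_\lambda(1-\lambda^2)e^{-\lambda|t|}\nu_\lambda$ is continuous in $\theta$ with values in $L^1$, and $B_\infty=(V,AV)$. By uniqueness, $R$ has a real kernel. Define $\Gamma(s)=R(s)/(1+s)$, $p=(V,AV)^{1/2}$, and
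$$
b=b_\theta=\frac12\sum_\lambda\Gamma(\lambda)^{-\mathsf T}V_\lambda,\qquad \Pi(\theta)=\operatorname{tr}(b,b). \tag{3}
$$
For one dial, Poisson's formula for $\ln|\Gamma|$ gives
$$
\Pi(\theta)=\frac12\sum_\lambda\nu_\lambda\exp\left[-\frac1\pi\int_{-\infty}^{\infty}\frac{\lambda\,\ln S(\omega)}{\lambda^2+\omega^2}\,d\omega\right]. \tag{4}
$$

**Theorem 1.** *Consider a smooth model with dials.*

*(a) The function $\Pi$ is continuous, $\Pi(\theta)\ge m\lambda_1(\theta)$, and*
$$
\lim_{N\to\infty}P_N=\Pi^*:=\max_{\theta\in K}\Pi(\theta).
$$

*(b) Fix $\theta$ in the interior of $K$ and $\kappa>0$. Use the rule*
$$
\alpha_t=\theta-p^{-1}\,\frac1N\sum_{i=1}^N\big(b-\kappa A^{-1}b\big)(x_i(t)), \tag{5}
$$
*with the safeguard (19), which acts during a vanishing fraction of the time. As $N\to\infty$, its power tends to $\Pi(\theta)-\kappa\operatorname{tr}(b,A^{-1}b)$.*

*(c) If a sequence of protocols has power tending to $\Pi^*$ as $N\to\infty$, then $\Pi(\alpha)\to\Pi^*$ and $N^{-1/2}\sum_i b_\alpha(x_i)\to0$ in probability, under the long-time laws defined below.*

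Thus an optimal demon must keep the empirical mean of one particular observable, $b$, at its equilibrium value, with an error much smaller than its thermal fluctuations.

**Theorem 2.** *For a smooth model with switches, $ce^{-CN}\le P_N\le Ce^{-cN}$ for all $N$.*

**Theorem 3.** *Let $d=m=1$, $U=0$ and $K=\{0,1\}$. Let $V$ be the sawtooth that rises linearly from $0$ to $V_0$ on $[0,a]$ and falls linearly to $0$ on $[a,1]$, with $0<a\le1/2$. Put $J=V_0/[a(1-a)]$. For every $N$,*
$$
J\le\frac{P_N}{N}\le J\left[1+\frac{V_0(1-2a)}{2(1-a)}\right].
$$
*In particular, $P_N=4V_0N$ for $a=1/2$.*

As an example of Theorem 1, take $U=0$ and $V\propto\sin2\pi x+\frac14\sin4\pi x$. At $\theta=0$ there are two modes, and Eq. (4) gives
$$
\Pi(0)=80\pi^2\left[(1+\sqrt{13})^{-2}+(4+\sqrt{13})^{-2}\right]\simeq50.9,
$$
whatever the height of the potential. The observable is $b\propto\sin2\pi x+0.61\sin4\pi x$, which is neither the energy nor the force. For a single mode, Eq. (4) gives $\Pi=\lambda$, the value known for a moving harmonic trap [7].

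We begin with the sawtooth, which can be treated directly for any $N$.

*Proof of Theorem 3.* Let $\Lambda_i^y(t)=\int_0^t\delta(x_i-y)\,ds$ be the local time at $y$. The Itô–Tanaka formula gives, up to a martingale,
$$
dV(x_i)=J\,d\Lambda_i^0-J\,d\Lambda_i^a-\alpha V'^2dt .
$$
Since $\alpha^2=\alpha$, we have $\alpha\,dV\le dV+J\,d\Lambda_i^a$, again up to a martingale. Let $f$ be periodic with $f'(x)=\frac12-(x-a)$ on $(a,a+1)$, so that $f''=\delta_a-1$. The same formula for $f$ gives
$$
\mathbb E\Lambda_i^a(\tau)=\tau+\mathbb E\int_0^\tau\alpha V'f'\,dt+O(1).
$$
The product $V'f'$ is positive only on $(a+\frac12,1)$, where it is at most $V_0(\frac12-a)/(1-a)$. This proves the upper bound.

For the lower bound, take $\epsilon<a/2$. Switch on when some particle is within $\epsilon$ of a minimum, and off when all are at least $2\epsilon$ away from the minima. The mean of the sum in (2) over a window $[0,\tau]$ is the mean of
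$$
G=\sum_i\Big[J\Lambda_i^0(\tau)-J\int_0^\tau\alpha\,d\Lambda_i^a-\int_0^\tau\alpha V'^2dt\Big].
$$
Fix $N$ and $\tau$. First evaluate this functional for free Brownian paths, whose transition density is at most $C(1+t^{-1/2})$. Then $\mathbb E\Lambda_i^0(\tau)\ge\tau-C$, and $\mathbb E\int\alpha\,dt\to0$ as $\epsilon\to0$. When $x_i=a$, the potential is on only if another particle is near a minimum. By independence,
$$
\mathbb E\int_0^\tau\alpha\,d\Lambda_i^a\le CN\int_0^\tau\min\{1,\epsilon(1+t^{-1/2})\}\,(1+t^{-1/2})\,dt\to0 .
$$

For free paths, $G$ is bounded in $L^2$. The Girsanov density of the controlled law tends to one in $L^2$, because $\int\alpha\,dt$ is bounded and tends to zero in mean. So under the controlled law, $\mathbb EG\ge NJ(\tau-C)-o(1)$, uniformly in the initial state. Apply this to successive windows, and let $\epsilon\to0$ and then $\tau\to\infty$. ∎

A corner therefore lets a global switch act on one particle at a time. From now on the model is smooth.

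We compare $\mu$ with the mean-field density driven by the *realized* control signal, as is done in Refs. [10]:
$$
\partial_t\rho=L_{\alpha_t}^*\rho,\qquad \rho_0=q_\theta\ \text{ for some }\theta\in K .
$$
Here $L^*_\alpha$ is the Fokker–Planck operator. Put $\eta=\sqrt N(\mu-\rho)$. For smooth $f$ and $g$, Itô's formula gives
$$
d\langle f,\eta\rangle=\langle L_\alpha f,\eta\rangle\,dt+dM^f,\qquad d[M^f,M^g]=2\langle\nabla f\cdot\nabla g,\mu\rangle\,dt, \tag{6}
$$
where the $M^f$ are martingales. Let $\|\cdot\|_k$ be the norm of the Sobolev space $H^k(\mathbb T^d)$, and fix an integer $r>d/2$. Constants may depend on $k$.

**Lemma 1.** *For every protocol, $\rho_t\ge c$ and $\|\rho_t\|_k\le C$ for each $k$. Moreover, $\limsup_{t\to\infty}\mathbb E\exp(c\|\eta_t\|_{-r}^2)\le2$.*

*Proof.* Fix a path $\alpha$, and let $\partial_ty=L_\alpha^*y+\nabla\cdot j$. For each integer $k$ we have the energy estimate
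$$
\frac d{dt}\|y\|_k^2\le-\|\nabla y\|_k^2+C\|y\|_k^2+C\|j\|_k^2 .
$$
For $j=0$, this gains one derivative in any positive time. Hence the unit-time propagator maps each $H^k$ boundedly into every other, uniformly in $\alpha$. Its kernel is at least $c$, by Aronson's Gaussian lower bound for bounded drifts [13]. These two facts give the bounds on $\rho$ for $t\ge1$. For $t\le1$, use the energy estimate and the maximum principle.

The kernel bound also contracts the $L^1$ norm of unforced solutions of zero mass by a factor $1-c$ per unit time. With the smoothing, such solutions decay exponentially in every $H^k$. Cutting $j$ into pieces of unit duration, we obtain for zero mass
$$
\|y_t\|_k^2\le Ce^{-ct}\|y_0\|_k^2+C\int_0^te^{-c(t-s)}\|j_s\|_k^2\,ds. \tag{7}
$$

The propagator from $s$ to $t$ depends on the noise after $s$, so it cannot be placed inside an Itô integral. We instead subtract a free stochastic convolution [14]. Let $e_n$ be the real Fourier basis, with $-\Delta e_n=k_n^2e_n$. Define $Z=\sum_nZ_ne_n$ by
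$$
Z_n(t)=\int_0^te^{-k_n^2(t-s)}\,dM_s^{e_n}.
$$
Since $|\nabla e_n|^2\le2k_n^2$, this integral has quadratic variation at most $2$. Therefore $\mathbb E\exp(Z_n^2/8)\le\sqrt2$.

The difference $y=\eta-Z$ solves the equation above with $j=Z\,\nabla(U+\alpha\cdot V)$. Also $\sum_n(1+k_n^2)^{-r}<\infty$. By (7), $c\|\eta_t\|_{-r}^2$ is at most $CNe^{-ct}$ plus a deterministic weighted average of the variables $Z_n(s)^2/8$. Jensen's inequality finishes the proof. ∎

The state $(\alpha,\rho,\mu)$ now lies in a compact set, with the $C^\infty$ topology for $\rho$ and the weak topology for $\mu$. Choose horizons that realize the upper limit in (2), and along which the time-averaged law of the state converges. We call the limit a *long-time law* and denote its averages by a bar. We will repeatedly use *stationarity*: if a bounded Itô process has a drift that is a continuous function of the state, then this drift has average zero.

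Define
$$
\phi=\ln\frac{\rho}{q_\alpha},\qquad \sigma=\langle|\nabla\phi|^2,\rho\rangle,\qquad \ell=2L_\alpha\phi+|\nabla\phi|^2 .
$$
The quantity $\sigma$ is the mean-field entropy production per particle. The Fokker–Planck equation reads $\partial_t\ln\rho=L_\alpha\phi+|\nabla\phi|^2$. Conservation of mass then gives $\langle\ell,\rho\rangle=-\sigma$. Since $L_\alpha(\ln\rho+U)=L_\alpha\phi-\alpha\cdot L_\alpha V$, the process $\langle\ln\rho+U,\mu\rangle$ has drift $\langle\ell-\alpha\cdot L_\alpha V,\mu\rangle$. Stationarity yields, for every $N$ and every protocol, the exact equation
$$
P=N\,\overline{\langle\alpha\cdot L_\alpha V,\mu\rangle}=-N\overline\sigma+\sqrt N\;\overline{\langle\ell,\eta\rangle}. \tag{8}
$$
By Lemma 1, $\phi$ is bounded in every $H^k$, so
$$
|\langle\ell,\eta\rangle|\le C\|\phi\|_{r+2}\|\eta\|_{-r}. \tag{9}
$$

The gain (9) involves more derivatives of $\phi$ than the loss $\sigma$. The next lemma closes this gap, and it is here that the finite number of controls matters.

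**Lemma 2.** *For every $k\ge0$, $\overline{\|\phi\|_k^2}\le C\overline\sigma$. For switches, also $\overline{\|\phi\|_k}\le C\overline\sigma$.*

*Proof.* As for any minimal exponential family, $\theta\mapsto\langle V,q_\theta\rangle$ is a diffeomorphism from $\mathbb R^m$ onto the interior of the convex hull of $V(\mathbb T^d)$. Define $\beta_t$ by
$$
\langle V,q_\beta\rangle=\langle V,\rho\rangle .
$$
Since $\rho\ge c$, the parameter $\beta$ stays in a compact set. The Poincaré inequality for $\rho/q_\alpha$ gives $\|\rho-q_\alpha\|_0\le C\sqrt\sigma$. Also $\partial_t\rho=\nabla\cdot(\rho\nabla\phi)$. Hence
$$
|\alpha-\beta|+|\dot\beta|\le C\sqrt\sigma. \tag{10}
$$

Let $\gamma_t$ be an absolutely continuous path in a fixed bounded set, with $q_{\gamma_0}=\rho_0$. The difference $y=\rho-q_\gamma$ satisfies
$$
\partial_ty=L_\alpha^*y+\nabla\cdot\big[q_\gamma\nabla\big((\alpha-\gamma)\cdot V\big)\big]-\dot\gamma\cdot\partial_\gamma q_\gamma .
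$$
The source is smooth and has zero mass. Duhamel's formula and (7) give
$$
\|\rho_t-q_{\gamma_t}\|_k\le C\int_0^te^{-c(t-s)}\big(|\alpha_s-\gamma_s|+|\dot\gamma_s|\big)\,ds. \tag{11}
$$
Furthermore, $\|\phi\|_k\le C\|\rho-q_\gamma\|_k+C|\alpha-\gamma|$. Taking $\gamma=\beta$, squaring and averaging proves the first claim.

For switches take $\gamma=\chi(\beta)$, where $\chi$ is smooth and equals $\theta$ on a neighborhood of each $\theta\in K$. By (10), the bounded quantity $|\alpha-\gamma|+|\dot\gamma|$ vanishes whenever $\sigma$ is below a fixed threshold. It is therefore at most $C\sigma$. Averaging (11) proves the second claim. ∎

*Proof of Theorem 2.* Split the last term of (8) according to whether $\|\eta\|_{-r}\le\epsilon\sqrt N$. Equation (9) and Lemmas 1 and 2 give
$$
P\le-N\overline\sigma+C\epsilon N\overline\sigma+CNe^{-c\epsilon^2N}.
$$
A small fixed $\epsilon$ gives the upper bound.

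For the lower bound take $\theta\ne\theta'$ in $K$, and put $f=(\theta'-\theta)\cdot V$, which is not constant. At a minimum of $f$ we have $e^{L_{\theta'}}f>f$. Hence $e^{L_{\theta'}}f-f\ge c$ on some ball.

Use cycles of duration two. Hold $\alpha=\theta$ in the first half. In the second half use $\theta'$ if all the particles start it in the ball, and keep $\theta$ otherwise. The first alternative has probability at least $c^N$. Subtracting $\theta$ from $\alpha$ in (2) does not change $P$, and each such pulse then contributes at least $cN$ in mean. ∎

For dials we need the structure behind Eq. (3). With $\theta$ fixed, put $b^t=e^{-tA}b$ and define, on functions of mean zero, the symmetric operator
$$
Xf=2\int_0^\infty b^t\cdot(b^t,f)\,dt .
$$
It plays the role of the storage function of classical linear–quadratic control [15].

**Lemma 3.** *The function $b_\theta$ is smooth and depends continuously on $\theta$ in every $H^k$. Moreover,*
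$$
\Gamma(s)=\big(b,(s+A)^{-1}V\big),\qquad (b,V)=p, \tag{12}
$$
$$
XV=V,\qquad (AX+XA)f=2\,b\cdot(b,f). \tag{13}
$$

*Proof.* We have $|\Gamma(s)^{-1}|\le C(1+|s|)$ for $\operatorname{Re}s\ge0$. By elliptic regularity, $b$ is bounded in every $H^k$, uniformly on $K$. After conjugation by $q_\theta^{1/2}$, the operator $-L_\theta$ is a Schrödinger operator whose potential is continuous in $\theta$ in the uniform norm. Its resolvent is thus norm continuous. The continuity of $R$ then makes $b_\theta$ continuous in $L^2$, and hence in every $H^k$.

On the imaginary axis, $\Gamma(s)=\Gamma(-s)^{-\mathsf T}S/2$. Therefore
$$
\Gamma(s)-\big(b,(s+A)^{-1}V\big)=\frac12\sum_\lambda\left[\frac{\Gamma(-s)^{-\mathsf T}-\Gamma(\lambda)^{-\mathsf T}}{\lambda+s}+\frac{\Gamma(-s)^{-\mathsf T}}{\lambda-s}\right]\nu_\lambda .
$$
The left side is analytic in the right half-plane and vanishes at infinity. The right side is analytic in the left half-plane, since the singularities at $s=-\lambda$ are removable, and it grows at most linearly. By Liouville's theorem both sides vanish. Multiplying by $s$ and letting $s\to+\infty$ gives $(b,V)=p$.

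By (12), the component of $XV$ with eigenvalue $\lambda$ is $2\Gamma(\lambda)^{\mathsf T}$ times that of $b$. By (3) this is $V_\lambda$. The last identity follows by integrating the derivative of $b^t\cdot(b^t,f)$ over $t$. ∎

In particular, $\Pi$ is continuous. Bessel's inequality and (12) give $\Pi\ge\operatorname{tr}[(V,V)^{-1}(V,AV)]\ge m\lambda_1$.

*Proof of the upper bound in Theorem 1(a), and of (c).* Take any sequence of protocols with $P\ge-1$ and $N\to\infty$. From (8), (9) and Lemmas 1 and 2,
$$
P\le-N\overline\sigma+C(N\overline\sigma)^{1/2}.
$$
Thus $P\le C$ and $N\overline\sigma\le C$. By Lemma 2, $h=\sqrt N\phi$ satisfies $\overline{\|h\|_k^2}\le C$ for each $k$.

We now pass to a limit of the long-time laws, by the occupation measure method [16]. The laws of $(\alpha,h,\eta)$ are tight in $K\times C^\infty\times H^{-r-1}$. Take a subsequence along which they and $P$ converge, and write $\mathsf E$ for the limiting expectation. The moment bounds on $\|h\|_k$ and $\|\eta\|_{-r}$ persist. In the limit, $A$, $b$, $X$ and the scalar product are taken at $\theta=\alpha$. Since $\rho=q_\alpha e^{h/\sqrt N}$ has mass one, the limiting $h$ has mean zero.

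Equation (8) reads
$$
P=-\overline{\langle|\nabla h|^2,\rho\rangle}+\overline{\langle2L_\alpha h+N^{-1/2}|\nabla h|^2,\eta\rangle}.
$$
By (9), the second integrand is bounded in $L^{3/2}$, and so is uniformly integrable. Applying Fatou's lemma to the first gives
$$
\lim P\le\mathsf E\big[-(h,Ah)-2\langle Ah,\eta\rangle\big]. \tag{14}
$$

Next we find the constraints that the dynamics imposes on the limit. Put $y=\sqrt N(\rho-q_\beta)$, with $\beta$ as in Lemma 2. Let $\perp$ denote the orthogonal projection that removes the components along the centered $V_j$. For bounded $h$, Eq. (10) gives $\beta-\alpha=O(N^{-1/2})$ and $\dot\beta=O(N^{-1/2})$. Also
$$
\sqrt N(\rho-q_\alpha)\to q_\alpha h,\qquad \sqrt N\,\partial_t\rho\to-q_\alpha Ah .
$$
The derivatives $\partial_\theta q_\theta/q_\theta$ are minus the centered $V_j$, and $\langle V,y\rangle=\langle V,\partial_ty\rangle=0$. It follows that
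$$
y\to q_\alpha h^\perp,\qquad \partial_ty\to-q_\alpha(Ah)^\perp,
$$
uniformly on compact sets of $(\alpha,h)$.

Fix smooth functions $f,g$. Let $\xi_1$ be $\langle f,y\rangle$ or $\langle f,\eta\rangle$, and let $\xi_2$ be $\langle g,y\rangle$ or $\langle g,\eta\rangle$. Apply stationarity to $\psi(\beta)F(\xi_1,\xi_2)$, with $\psi$ and $F$ smooth and compactly supported. The drift is bounded by a constant times $1+\|h\|_{r+2}+\|\eta\|_{-r}$, so its average passes to the limit. The term containing $\dot\beta$ disappears.

In the limit, second moments are finite. We may therefore take $F=\xi_1\xi_2$ times a cutoff and remove the cutoff by dominated convergence. As $\psi$ is arbitrary, the resulting identities hold for the conditional expectation $\mathsf E_\alpha$ given $\alpha$:
$$
\mathsf E_\alpha\big[(f,(Ah)^\perp)(g,h^\perp)+(f,h^\perp)(g,(Ah)^\perp)\big]=0, \tag{15}
$$
$$
\mathsf E_\alpha\big[(f,(Ah)^\perp)\langle g,\eta\rangle+(f,h^\perp)\langle Ag,\eta\rangle\big]=0, \tag{16}
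$$
$$
\mathsf E_\alpha\big[\langle Af,\eta\rangle\langle g,\eta\rangle+\langle f,\eta\rangle\langle Ag,\eta\rangle\big]=2(f,Ag). \tag{17}
$$
For almost every $\alpha$ these hold on a countable dense set of pairs $f,g$, and hence for all smooth $f,g$.

Fix such an $\alpha$ and an orthonormal eigenbasis $g_n$ of $A$. Equation (17) says that the variables $\langle g_n,\eta\rangle$ are orthonormal. Thus $\mathsf E_\alpha|\langle b,\eta\rangle|^2=\Pi(\alpha)$.

Put $Q=I-X$. By (13), $Q$ annihilates $V$ and $(AQ+QA)h=2Ah-2b\cdot(b,h)$. Take $f=Qg_n$ and $g=g_n$ in (15) and (16), and sum over $n$. The sums are dominated, because $Q$ and the spectral projections of $A$ are uniformly bounded on each $H^k$ with $k\ge0$. The projections $\perp$ drop out, and we obtain
$$
\mathsf E_\alpha(h,Ah)=\mathsf E_\alpha|(b,h)|^2,\qquad \mathsf E_\alpha\langle Ah,\eta\rangle=\mathsf E_\alpha\big[(b,h)\cdot\langle b,\eta\rangle\big].
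$$
Completing the square in (14) now gives
$$
\lim P\le\mathsf E\,\Pi(\alpha)-\mathsf E\big|(b,h)+\langle b,\eta\rangle\big|^2. \tag{18}
$$

Hence $\limsup P_N\le\Pi^*$. If $P\to\Pi^*$, then in every subsequential limit $\Pi(\alpha)=\Pi^*$ and $(b,h)+\langle b,\eta\rangle=0$ almost surely. The last expression is the limit in law of $\sqrt N\langle b_\alpha,\mu\rangle$, which proves (c). ∎

It remains to reach the bound. The rule (5) is designed for small fluctuations, so we protect it against rare large ones. Put $w=A^{-1}b$ and $\epsilon=N^{-3/8}$. Let the controller compute $\rho$, starting from $q_\theta$, and set $\alpha=\theta+u$ with
$$
pu=-\langle b-\kappa w,\rho\rangle-\big[\langle b-\kappa w,\mu-\rho\rangle\big]_\epsilon . \tag{19}
$$
Here $[\,\cdot\,]_\epsilon$ is the projection onto the ball of radius $\epsilon$. If $\theta+u$ leaves $K$, project it back. This feedback is Lipschitz, so it defines a protocol with continuous paths. Constants may now depend on $\theta$ and $\kappa$. By Lemma 1, Eq. (19) agrees with (5) except for a fraction of time at most $2\exp(-cN^{1/4})$.

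*Proof of Theorem 1(b) and of the lower bound in (a).* We first show that the loop is stable. Let $u_t^*=\sup_{t'\le t}|u_{t'}|$, and consider times before the projection onto $K$ first acts. Equation (11) with $\gamma=\theta$ gives $\|\rho_t-q_\theta\|_k\le Cu_t^*$. Duhamel's formula for $L_\theta$ then turns (19) into
$$
pu_t-\int_0^t\big(b-\kappa w,\,Ae^{-(t-t')A}V\big)\,u_{t'}\,dt'=O\big(\epsilon+u_t^{*2}\big).
$$
By (12), the Laplace symbol of the left side is
$$
(s+\kappa)\Gamma(s)=\frac{s+\kappa}{s+1}\,R(s),
$$
which is invertible in $\mathcal W_+$. Hence $u_t^*\le C(\epsilon+u_t^{*2})$. Since $|u_0|\le C\epsilon$, continuity gives $|u_t|\le C\epsilon$ for all time once $N$ is large. In particular, the projection onto $K$ never acts.

Put $v=\sqrt N\,u$, $\zeta=\sqrt N(\mu-q_\theta)$ and $z=\langle b,\zeta\rangle$. Then $|v|\le CN^{1/8}$ and $\|\zeta\|_{-r}\le\|\eta\|_{-r}+CN^{1/8}$. For smooth $f$ of mean zero, the drift of $\langle f,\zeta\rangle$ is
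$$
-\langle Af,\zeta\rangle-(f,v\cdot AV)-N^{-1/2}\big\langle\nabla(v\cdot V)\cdot\nabla f,\zeta\big\rangle . \tag{20}
$$
Its quadratic variation has rate $2(f,Af)+2N^{-1/2}\langle|\nabla f|^2,\zeta\rangle$. Below, the terms carrying $N^{-1/2}$ have degree at most three in $(v,\zeta)$, so their averages are $O(N^{-1/8})$.

Stationarity for $\langle V,\mu\rangle$ lets us replace the factor $\alpha$ by $u$ in the middle expression of (8). Using (20) and $p^2=(V,AV)$, we find
$$
P=-\overline{\langle v\cdot AV,\zeta\rangle}-\overline{|pv|^2}+o(1).
$$
Now apply stationarity to $|\langle b^t,\zeta\rangle|^2$ and integrate over the parameter $t\ge0$. The errors are integrable, because $b^t$ decays exponentially in every $H^k$. The result is
$$
0=\Pi(\theta)-\overline{|z|^2}-\overline{\langle X(v\cdot AV),\zeta\rangle}+o(1).
$$
By (12) and (13), $X(v\cdot AV)=2b\cdot pv-v\cdot AV$. Adding the last two displayed equations gives
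$$
P=\Pi(\theta)-\overline{|z+pv|^2}+o(1). \tag{21}
$$

The rule (19) says that $z+pv=\kappa\langle w,\zeta\rangle$, up to the truncation error. By Lemma 1, the moments of this error decay faster than any power of $N$. By (20), the leading drift of $\langle w,\zeta\rangle$ is $-(z+pv)$. Stationarity for $|\langle w,\zeta\rangle|^2$ therefore gives
$$
\kappa\,\overline{|\langle w,\zeta\rangle|^2}=\operatorname{tr}(w,Aw)+o(1).
$$
Substituting in (21) proves (b). Letting $\kappa\to0$, and using the continuity of $\Pi$ to reach the boundary of $K$, we obtain $\liminf P_N\ge\Pi^*$. ∎

Equation (8) explains the difference between the two smooth cases. A dial can be moved by $N^{-1/2}$, and then both the dissipation and the gain from fluctuations are of order one. A switch can make a small move only by making a short one. Its gain is then at most proportional to the dissipation, and can exceed it only during a macroscopic fluctuation. The sawtooth escapes this argument because its curvature is singular. Any fixed smooth rounding of its corners brings it under Theorem 2.

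In summary, perfect information about $N$ independent particles does not give a power that grows with $N$ when it acts through a fixed number of smooth potentials. With dials, the optimum tends to the equilibrium variance of the observable $b$ at the best operating point, and is approached by feedback that cancels the fluctuations of $b$. With switches it is exponentially small. The sawtooth of Ref. [1], switched arbitrarily fast, gives an extensive power.

Several questions remain. We have optimized the power, and the protocol that maximizes the current at finite $N>1$ is still known only numerically. We have not determined the exponent in Theorem 2, or the exact power for an asymmetric sawtooth. It would also be useful to include a load or a finite information rate, and to learn how Eq. (4) changes for interacting particles near a phase transition.
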